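\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{\bf Theorem}[section]
\newtheorem{prop}[theo]{\bf Proposition}
\newtheorem{lem}[theo]{\bf Lemma}
\newtheorem{cory}[theo]{\bf Corollary}
\newtheorem{defn}[theo]{\bf Definition}
\numberwithin{equation}{section}

\newcommand{\QED}{\hfill\rule{6pt}{6pt}\par\vspace{4mm}}
\newcommand{\Proof}{\noindent{\bf Proof:} }
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Yi}{Y_{\rm in}}
\newcommand{\Yo}{Y_{\rm out}}

\begin{document}

\begin{frontmatter}

\title{Impulse Stability of All Convex Lattice Flocks\\ Requires Symmetry in Dimension Two and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

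\begin{abstract}
Consider identical agents placed at the points of $\Z^d$, $d\geq 2$, that lie in a bounded region. Each follower computes its acceleration, with positive weights, from the relative positions and velocities of all agents within a fixed range. A bounded number of leaders is kicked. We prove that all convex flocks can be made impulse stable if and only if both the position weights and the velocity weights are symmetric. For any other weights there are long, narrow convex flocks that, wherever the leaders are put, have exponentially large transients or an unstable eigenvalue. On the line the corresponding statement is false. If the position weights have nonzero first moment, or if they are symmetric and the velocity weights have nonzero first moment, failure already occurs for solid flocks of one fixed convex shape: their transients are exponential in the diameter, or they have an unstable eigenvalue. This covers every asymmetric nearest neighbor interaction.
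\end{abstract}

\end{frontmatter}

\section{Introduction}\label{chap:intro}

In this paper we ask which interactions allow a large flock of identical agents, spread over a region of the plane or of space, to follow a few leaders that abruptly change velocity.

Let $S$ be the set of nonzero lattice points in a bounded convex subset of $\R^d$ that is symmetric about $0$ and contains the unit vectors $e_1,\dots,e_d$. Points $x,y\in\Z^d$ are \emph{neighbors}, written $x\sim y$, if $y-x\in S$. A \emph{rule} is a pair of functions $p,q:S\to(0,\infty)$, the position weights and the velocity weights. We call $p$ \emph{symmetric} if $p(-\xi)=p(\xi)$ for all $\xi$, and the rule symmetric if both $p$ and $q$ are. The first moments are $\bar p=\sum p(\xi)\xi$ and $\bar q=\sum q(\xi)\xi$.

A \emph{flock} is a finite set $\Omega\subset\Z^d$ that is connected under $\sim$. Its size is denoted by $n$. It is \emph{convex} if it is the set of lattice points in a convex subset of $\R^d$. At least one agent is a \emph{leader}. The others, the \emph{followers}, obey
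\begin{equation}\label{eq:flock}
\mu_x\ddot z_x=\sum_{y\in\Omega,\;y\sim x}\Big[p(y-x)(z_y-z_x)+q(y-x)(\dot z_y-\dot z_x)\Big],
\end{equation}
where $z_x$ is the displacement of agent $x$ from its place in the formation. An agent on the boundary omits the neighbors it lacks. We allow two conventions: either $\mu_x=1$ for all $x$, or the remaining weights are renormalized by taking $\mu_x=\sum_{y\in\Omega,\,y\sim x}p(y-x)\big/\sum_S p$ for all $x$. The flock is at rest for $t<0$, and the leaders move as $z(t)=t$ for $t\geq0$. The \emph{transient} is
\[
Z=\max_x Z_x,\qquad Z_x=\sup_{t>0}|z_x(t)-t| .
\]
Impulse stability means asymptotic stability together with subexponential growth of $Z$ in $n$ (Definition \ref{defn:impulse}).

Veerman and Tangerman \cite{VT} studied the nearest neighbor chain with $q$ proportional to $p$. They conjectured that it is impulse stable exactly when it is symmetric; for this statement see also \cite{VST,TVS} and \cite[Theorem 2.5]{CV}. They presented the chain as a first example in a larger project, which is to understand flocks whose agents all follow one rule except at the boundary (see also \cite{V}).

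Later work showed that on the line symmetry is not the right condition in general. Cantos and Veerman \cite{CV} found that it is better to keep $p$ symmetric and let $q$ favor the agent in front. Herman, Knorn and Ahl\'en \cite{HKA} proved that this design is stable and scales better than the symmetric one, and suggested that their results might extend to other graphs. For longer range, or for periodic arrangements of agents, the condition expected of the position weights is a single equation \cite{HCCV,BV}. In higher dimension, \cite{HBM,HB} show that asymmetry improves the stability margin of rectangular nearest neighbor formations led by an entire face. That problem separates into one-dimensional ones.

Here we show that in dimension $d\geq2$ symmetry is the right condition after all. Symmetric rules are stable on every flock. Conversely, \emph{for every asymmetric rule and every $m$ there is a sequence of convex flocks that no placement of at most $m$ leaders makes impulse stable} (Theorem \ref{theo:main}). If $p$ is asymmetric, then $Z\geq e^{cn}$. If only $q$ is asymmetric, there is an eigenvalue with positive real part. The leaders are placed after the flock is given, so putting them in front does not help.

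The flocks in that theorem are long and of bounded width. For many rules we can use solid flocks of a fixed convex shape, dilated by a factor $N$. If $\bar p\neq0$, a suitable cone has $Z\geq e^{cN}$ (Theorem \ref{theo:cone}). If $p$ is symmetric and $\bar q\neq0$, which is the design recommended on the line, a suitable truncated pyramid has an unstable eigenvalue for all large $N$ (Theorem \ref{theo:pyramid}). Both results hold for every placement of a bounded number of leaders. For the remaining asymmetric rules we leave the question of fixed shapes open.

Section \ref{chap:position} treats $p$. We show that an asymmetric $p$ creates a drift in some strip, and that a drift forces exponential transients. The second step extends the known link between asymmetric position coupling and amplification in chains \cite{TVS,HMHS,MHS}. Sections \ref{chap:string} and \ref{chap:velocity} treat $q$. There we pass to a wave equation, as is done for platoons in \cite{BMH}, and justify the limit by a discrete form of two-scale convergence \cite{A}. We then show that changes in the width of the flock feed energy into its waves. The use of Kronecker's theorem to locate zeros of exponential sums is familiar from delay equations \cite{AH}. A strong dependence of spectra on shape is also known for non-Hermitian lattices in physics \cite{ZYF}.

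\vskip .2in
\noindent{\bf Notational Conventions:} The letters $c$ and $C$ denote positive constants that do not depend on the size of the flock or on the location of the leaders. Sums over $y\sim x$ run over the set of agents under consideration. We write $\nabla u$ for the increment of $u$ along an oriented edge, and
\[
\cL u(x)=\sum_{y\sim x}p(y-x)\,(u(y)-u(x)).
\]

\section{Preliminary Results}\label{chap:prelim}

Let $P$ be the matrix of $-\cL$ acting on functions that vanish at the leaders, with rows and columns indexed by the followers. Define $Q$ in the same way from $q$, and set
\[
M(\nu)=\nu^2\mu+\nu Q+P ,
\]
where $\mu$ is the diagonal matrix of the $\mu_x$. The eigenvalues of (\ref{eq:flock}) are the zeros of $\det M(\nu)$. We call one \emph{unstable} if its real part is positive. The symmetric case is the standard energy argument.

\begin{theo}\label{theo:sym}
If the rule is symmetric, then every flock, with any leaders, is asymptotically stable and has $Z\leq Cn$.
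\end{theo}

\Proof The matrices $\mu,P,Q$ are positive definite. If $M(\nu)u=0$ with $u\neq0$, then $\langle M(\nu)u,u\rangle=0$ is a quadratic equation for $\nu$ with positive coefficients, so $\re\nu<0$. For $u=z-t$, the energy $\langle\mu\dot u,\dot u\rangle+\langle Pu,u\rangle$ is nonincreasing and initially at most $n$. Summing increments along a path from $x$ to a leader and using Cauchy--Schwarz gives $|u_x|\leq Cn$. \QED

Now let $d\geq2$, and let $\Pi$ be a plane spanned by two elements of $S$. Every element of $S$ lies in such a plane, and by convexity it is a positive multiple of a primitive vector of $S$. Order the primitive vectors of $S\cap\Pi$ by angle, and call two consecutive ones \emph{adjacent}.

\begin{lem}\label{lem:adjacent}
Adjacent vectors $e,\eta$ form a basis of $\Z^d\cap\Pi$. If $ie+k\eta\in S$ and $k\geq1$, then $i\leq0$. At most one of $2e$ and $2\eta$ belongs to $S$.
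\end{lem}

\Proof The open sector between $e$ and $\eta$ contains no point of $S$, which is the second claim. By convexity the triangle $0,e,\eta$ then contains no further lattice point, so $e,\eta$ is a basis. If $2e$ and $2\eta$ were both in $S$, so would be $e+\eta$. \QED

A \emph{strip} is a connected set consisting of the lattice points of $\Pi$ between two lines, possibly equal, that are parallel to a primitive lattice vector $w$. A function on it is \emph{periodic} if it is invariant under translation by $w$. On periodic functions, $\cL$ generates an irreducible finite Markov chain. Let $\pi$ be its stationary distribution, and let $s$ be a linear function with $s(w)=1$. The \emph{drift} of the strip is the $\pi$-average $v$ of the periodic function $\cL s$. It does not depend on the choice of $s$. Since $\cL s-v$ has average zero, we can add a periodic function to $s$ and obtain a function $h$ with
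\begin{equation}\label{eq:h}
h(x+w)=h(x)+1,\qquad \cL h=v .
\end{equation}
If $p$ is symmetric, then $\pi$ is uniform and $v=0$.

\section{Asymmetric Position Weights}\label{chap:position}

We first show that a drift, in the form of a Lyapunov function for $\cL$, forces exponential transients. The direction of the drift plays no role. The result is also valid for $d=1$, where it covers both asymmetric cases of \cite{VT} at once.

\begin{prop}\label{prop:drift}
Fix a rule and $A,k,\delta>0$. There is $c>0$ such that the following holds for all large $N$. Suppose a flock carries a real function $V$ with $|\nabla V|\leq A$ and $\max V-\min V\leq AN$, and that $\cL V\geq1$ at all but at most $k$ agents. Then every follower $x$ at graph distance $D\geq\delta N$ from the leaders has $Z_x\geq e^{cN}$.
\end{prop}

\Proof We may assume $Z_x<\infty$. The Laplace transform of $z_y$ is $a_y(\nu)/\nu^2$, where $a=1$ at the leaders and
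\begin{equation}\label{eq:a}
\nu^2\mu_ya_y=\sum_{y'\sim y}(p+\nu q)(y'-y)\,(a_{y'}-a_y)
\end{equation}
at the followers.

\emph{Removing the poles near $0$.} Let $E$ be the set of followers at which $\cL V<1$, and put $\phi=e^{-\theta V}$. For small fixed $\theta>0$ we have, at followers outside $E$,
\[
P\phi\geq-\cL\phi\geq(\theta-C\theta^2)\phi\geq\tfrac\theta2\phi .
\]
Put $M_0(\nu)=M(\nu)+\Lambda 1_E$, with the constant $\Lambda$ so large that $M_0(0)\phi\geq\frac\theta2\phi$ at all followers. The off-diagonal entries of $M_0(0)$ are nonpositive, so its inverse is bounded by $2/\theta$ in the norm $\max|u/\phi|$. In that norm $M_0(\nu)-M_0(0)=O(|\nu|)$. Hence there is a fixed $R\in(0,1)$ such that $G=M_0(\nu)^{-1}$ is uniformly bounded in that norm for $|\nu|\leq2R$. We also take $R$ so small that $p>2Rq$. Now
\begin{gather*}
\Delta(\nu):=\frac{\det M}{\det M_0}=\det(I-\Lambda G_{EE}),\\
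M^{-1}=G+\Lambda G_{\cdot E}(I-\Lambda G_{EE})^{-1}G_{E\cdot}\;.
\end{gather*}
Since $|E|\leq k$, Cramer's rule shows that $\Delta$ and $\Delta M^{-1}$ are analytic and uniformly bounded, the latter in the weighted norm. As $\max\phi/\min\phi\leq e^{CN}$,
\begin{equation}\label{eq:disc}
|\Delta|\leq C,\qquad|\Delta a_x|\leq e^{CN}\qquad(|\nu|\leq2R).
\end{equation}
For real $\eps\in(0,R]$, diagonal dominance bounds the entries of $M(\eps)^{-1}$ by $C\eps^{-2}$. Since $1/\Delta=\det(I+\Lambda(M^{-1})_{EE})$, we get $|\Delta(\eps)|\geq c\,\eps^{2k}$.

\emph{The right half-plane.} Put $Z'=\max(Z_x,1/R)$ and $\eps=1/(2Z')$. For $\re\nu>0$,
\[
|a_x(\nu)-1|=\Big|\nu^2\int_0^\infty e^{-\nu t}(z_x(t)-t)\,dt\Big|\leq\frac{|\nu|^2Z'}{\re\nu}.
\]
In particular $a_x$ is analytic there and $a_x(\eps)\geq\frac12$. By (\ref{eq:a}) there is a fixed $R_0\geq1$ such that $|a_y|\leq\frac12\max_{y'\sim y}|a_{y'}|$ at every follower when $|\nu|\geq R_0$, and then $|a_x|\leq2^{-D}$. The maximum principle on the right half-disc of radius $R_0$ therefore gives
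\[
\log|a_x(\nu+\eps)|\leq\log(CZ'^2)-\frac{\log2}{R_0}\,D\re\nu .
\]
Let $f(\nu)=\Delta(\nu+\eps)\,a_x(\nu+\eps)$ for $|\nu|\leq R$. With $H=CZ'^2$ and $C$ large, we have shown
\begin{equation}\label{eq:right}
|f(0)|\geq cZ'^{-2k},\qquad \log|f(\nu)|\leq\log H-cN\re\nu\quad(\re\nu\geq0).
\end{equation}

\emph{The left half-plane.} For real $\nu\in[-2R,2R]$ the weights in (\ref{eq:a}) are positive and $\nu^2\geq0$. The discrete maximum principle gives $0\leq a_x\leq1$. So $|f|\leq H$ on both straight sides of each of the two left quarter-discs of radius $R$. On their arcs we have (\ref{eq:disc}). The harmonic measure of such an arc seen from $\nu$ is at most $C|\nu|^2$, as one sees by squaring. Hence
\begin{equation}\label{eq:left}
\log|f(\nu)|\leq\log H+CN|\nu|^2\qquad(\re\nu\leq0).
\end{equation}

Average (\ref{eq:right}) and (\ref{eq:left}) over a circle $|\nu|=\gamma\leq R$. Since $\log|f|$ is subharmonic,
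\[
\log|f(0)|\leq\log H-cN\gamma+CN\gamma^2 .
\]
A small fixed $\gamma$ gives $(2k+2)\log Z'\geq cN-C$. \QED

An asymmetric $p$ may have $\bar p=0$, and so no drift in the interior of a flock. The next lemma shows that a boundary can always bring the asymmetry out.

\begin{lem}\label{lem:strips}
Let $d\geq2$. For adjacent $e,\eta$ and $a\geq1$, consider the strips $\Z e$ and
\[
U_a=\{ie+k\eta:\;0\leq i-ak\leq a\}.
\]
If all of these have zero drift, then $p$ is symmetric.
\end{lem}

\Proof The strip $U_a$ has period $ae+\eta$. It consists of rows ($k$ fixed) of $a+1$ points, which we label by $i-ak\in\{0,\dots,a\}$. By Lemma \ref{lem:adjacent}, an edge to a higher row lowers the label by at least $a$, with equality only for $\eta$. So consecutive rows are joined by a single edge $\eta$, from label $a$ to label $0$, and there are no other edges between rows. Taking $s=k$, the drift is $\pi_ap(\eta)-\pi_0p(-\eta)$. When it vanishes, the terms coming from $\eta$ cancel in the equations for $\pi$. Then $\pi$ is also stationary for the walk on one isolated row.

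For $a=1$ this gives $\pi_0p(e)=\pi_1p(-e)$, and so $p(e)p(\eta)=p(-e)p(-\eta)$. If $2e\notin S$, the drift of $\Z e$ is $p(e)-p(-e)$, and likewise for $\eta$. By Lemma \ref{lem:adjacent} this applies to at least one of the two vectors. Hence $p(e)=p(-e)$ and $p(\eta)=p(-\eta)$. It follows that $\pi_0=\pi_a$ for every $a$.

Suppose that $ae\in S$ and $p(ie)=p(-ie)$ for $1\leq i<a$. Stationarity at the labels $1,\dots,a-1$ says that $\pi$ is there a weighted average of its neighbors. As $\pi_0=\pi_a$, the maximum principle makes $\pi$ constant. Stationarity at $0$ then gives $p(ae)=p(-ae)$. Induction on $a$ completes the proof. \QED

\begin{theo}\label{theo:position}
Let $d\geq2$ and let $p$ be asymmetric. There is a sequence of convex flocks, with sizes $n\to\infty$, such that for every $m$ there is $c>0$ with $Z\geq e^{cn}$ for large $n$ and every choice of at most $m$ leaders.
\end{theo}

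\Proof One of the strips of Lemma \ref{lem:strips} has drift $v\neq0$. Take $N$ consecutive rows of it, or $N$ consecutive points if it is a line. This is a convex flock of size proportional to $N$. By (\ref{eq:h}), $V=h/v$ satisfies $\cL V=1$ except near the two ends. Some agent is at distance at least $\delta N$ from all leaders, where $\delta>0$ depends on $m$. Apply Proposition \ref{prop:drift}. \QED

\begin{theo}\label{theo:cone}
Let $d\geq2$ and $\bar p\neq0$. There is a convex body $K$ with the following property. Let $\Omega_N$ be the set of lattice points within distance $\sqrt d$ of $NK$. For every $m$ there is $c>0$ such that $Z\geq e^{cN}$ for large $N$ and every choice of at most $m$ leaders in $\Omega_N$.
\end{theo}

\Proof Let $K$ be the convex hull of $0$ and the ball of radius $\eps$ about $-\bar p/|\bar p|$. The thickening by $\sqrt d$ makes $\Omega_N$ connected by unit steps. Let $t(x)$ be the signed distance to the boundary of the thickened body, positive inside, and let $r=\max_S|\xi|$. Put
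\[
V(x)=\bar p\cdot x+g(t(x)).
\]
Here $g$ is $C^1$, with $g(0)=g'(0)=0$ and $g''=\Lambda$ on $[0,2r]$. After that, $g''=-\lambda$ until $g'$ returns to $0$ at some $t_0$, and $g$ is constant beyond $t_0$. Thus $0\leq g'\leq2r\Lambda$. We choose $\Lambda$ large, then $\lambda$ small, then $\eps$ small.

If $t(x)>t_0+r$, then $\cL V(x)=|\bar p|^2$. Suppose $t(x)\leq t_0+r$, and put $\delta_\xi=t(x+\xi)-t(x)$. Far from the apex the boundary is nearly flat. So, as $|x|$ and $N$ tend to infinity, $\delta_\xi=\mathbf n\cdot\xi+o(1)$ for an inner unit normal $\mathbf n$ at a smooth point of $\partial K$. All these normals satisfy $\mathbf n\cdot\bar p\geq-\eps|\bar p|$. A missing neighbor has $\delta_\xi<0$. Hence, outside a fixed ball about $0$, the first order Taylor term of $g$ contributes to $\cL V(x)$ at least
\[
g'(t(x))\sum_{\xi\in S}p(\xi)\delta_\xi\geq-4r\Lambda\eps|\bar p|\geq-\tfrac14|\bar p|^2 .
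\]

If $t(x)\leq r$, the Taylor remainder is $\frac\Lambda2\sum p(\xi)\delta_\xi^2$, summed over the neighbors present. Some $\xi=\pm e_i$ has $\delta_\xi\geq1/\sqrt{2d}$, and that neighbor is present. For large $\Lambda$ the remainder therefore exceeds $|\bar p|^2+\sum_Sp(\xi)|\bar p\cdot\xi|$. If $t(x)>r$, no neighbor is missing. Then $\bar p\cdot x$ contributes $|\bar p|^2$, and the remainder is at least $-\frac14|\bar p|^2$ for small $\lambda$.

So $\cL V\geq\frac12|\bar p|^2$ at all but a bounded number of agents. Some agent is at distance at least $\delta N$ from all leaders, and Proposition \ref{prop:drift} applies to a multiple of $V$. \QED

\section{The Limiting String}\label{chap:string}

In this section and the next, $p$ is symmetric. The eigenvalues of order $1/N$ of a slender flock of length $N$ are then governed by a one-dimensional wave equation.

A \emph{string} consists of a compact interval $J$, a finite set of \emph{pinned} points, and bounded, piecewise smooth real functions $\sigma,\varrho,j$ on $J$, with $\sigma$ and $\varrho$ bounded below by a positive constant. Let $\mathcal H$ be the space of $H^1$ functions on $J$ that vanish at the pinned points, and put
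\[
\cA(\zeta)(u,v)=\int_J\big(\sigma u'\bar v'-\zeta j\,u'\bar v+\zeta^2\varrho\,u\bar v\big)\,dt .
\]
As a map from $\mathcal H$ to its dual, $\cA(\zeta)$ is a compact perturbation of an isomorphism. We call $\zeta$ an eigenvalue of the string if $\cA(\zeta)$ has a kernel. This means that
\begin{equation}\label{eq:string}
(\sigma u')'+\zeta j\,u'=\zeta^2\varrho\,u
\end{equation}
has a nonzero solution between the pinned points, with $u=0$ at pinned points and $u'=0$ at free ends. No real $\zeta>0$ is an eigenvalue: multiply (\ref{eq:string}) by $\bar u\exp(\zeta\int j/\sigma)$ and integrate. By the analytic Fredholm theorem, the eigenvalues are isolated.

Consider a sequence of flocks with leaders, with scales $N\to\infty$, volumes $\cV$ comparable to $n$, and a linear function $s$ such that $s/N$ maps the flock into $J$. Let $\cE(u,v)=\sum p\,\nabla u\,\overline{\nabla v}$, with each edge counted once, and put
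\[
\|u\|_0^2=\cV^{-1}\sum_x|u(x)|^2,\qquad\|u\|_1^2=\|u\|_0^2+N^2\cV^{-1}\cE(u,u).
\]
On functions vanishing at the leaders define
\[
\cA_N(\zeta)(u,v)=N^2\cV^{-1}\langle M(\zeta/N)u,v\rangle .
\]
Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_1$. For bounded $\zeta$, the terms of $\cA_N$ that contain $Q$ and $\mu$ are $O(\|u\|_1\|v\|_0)$. Taking $v=u$ gives
\begin{equation}\label{eq:garding}
\|u\|_1\leq\|\cA_N(\zeta)u\|_*+C\|u\|_0 .
\end{equation}
For continuous $f$ on $J$ put $f_N(v)=\cV^{-1}\sum_x\mu_xf(s(x)/N)\,\bar v(x)$.

\begin{defn}\label{defn:converge}
The flocks converge to the string if the following holds along every subsequence. Whenever $\zeta_N\to\zeta$, $\|u_N\|_1$ is bounded, and $\|\cA_N(\zeta_N)u_N-f_N\|_*\to0$, there is $u\in\mathcal H$ with $\cA(\zeta)u=\varrho f$. If $\|u_N\|_0$ is bounded below, $u$ can be taken nonzero.
\end{defn}

\begin{prop}\label{prop:persist}
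If the flocks converge to a string that has an eigenvalue $\zeta_0$ with $\re\zeta_0>0$, then they have an unstable eigenvalue for all large $N$.
\end{prop}

\Proof Take a closed disc about $\zeta_0$ in the open right half-plane that contains no other eigenvalue of the string. On its boundary, $\cA_N(\zeta)^{-1}$ exists and is uniformly bounded for large $N$. Otherwise, along a subsequence, there are $\|u_N\|_1=1$ with $\cA_N(\zeta_N)u_N\to0$, and (\ref{eq:garding}) produces an eigenvalue of the string on the boundary.

Suppose $M(\zeta/N)$ is invertible on the whole disc for infinitely many $N$. By the maximum principle, $\cA_N(\zeta_0)^{-1}$ is bounded for those $N$. So $\cA(\zeta_0)u=\varrho f$ is solvable for every continuous $f$, and $\cA(\zeta_0)$ has dense range. This is impossible for a Fredholm operator of index zero that has a kernel. \QED

\begin{theo}\label{theo:pyramid}
Let $d\geq2$, let $p$ be symmetric, and let $\bar q\neq0$. There is a convex polytope $K$ with nonempty interior such that, for every $m$ and all large $N$, the flock $NK\cap\Z^d$ has an unstable eigenvalue for every choice of at most $m$ leaders.
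\end{theo}

\Proof Let $A=\frac12\sum p(\xi)\xi\xi^T$, and number the coordinates so that $(A^{-1}\bar q)_1\neq0$. Let $\lambda$ be the multiple of $A^{-1}e_1$ with $\lambda_1=1$. Then $A\lambda=\sigma_0e_1$ with $\sigma_0>0$, and $j_0=\lambda\cdot\bar q\neq0$. Put $\gamma(t)=2-t$ if $j_0>0$, and $\gamma(t)=1+t$ if $j_0<0$. We claim that for some $\eps>0$ we may take
\[
K=K_\eps=\{0\leq x_1\leq1,\;\;0\leq x_i\leq\eps\gamma(x_1)\text{ for }i\geq2\}.
\]

Suppose not. Then for each $\eps$ there are an $m$ and arbitrarily large $N$ for which some choice of at most $m$ leaders gives no unstable eigenvalue. Put $\cV=N(\eps N)^{d-1}$ and $s=x_1$. The function
\[
\psi(x)=\max_{\text{leaders }b}\Big(1-\frac{2\log(1+|x-b|)}{\log N}\Big)_+
\]
equals $1$ at the leaders, and $\|\psi\|_1^2\leq Cm\,\eps^{1-d}/\log N$ because $d\geq2$. We may therefore choose a sequence of such flocks with $\eps\to0$, $\eps N\to\infty$ and $\|\psi\|_1\to0$. We show that it converges to the unpinned string on $[0,1]$ with
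\[
\varrho=\gamma^{d-1},\qquad\sigma=\sigma_0\varrho,\qquad j=j_0\varrho .
\]

Let $u_N$ be as in Definition \ref{defn:converge}. Use the variables $t=x_1/N$ and $y_i=x_i/(\eps N)$, which range over $K_1$. The averages of $u_N$ over $y\in[0,1]^{d-1}$, interpolated in $t$, are bounded in $H^1$. By the Poincar\'e inequality on the cross-sections, which are boxes, they differ from $u_N$ by $O(\eps)$ in mean square. So along a subsequence $u_N$ converges in mean square to some $u(t)\in H^1$. We may also assume that $N(u_N(x+e_i)-u_N(x))$ converges weakly in $L^2(K_1)$ to some $g_i$. Then $g_1=u'$, and $N$ times the increment along $\xi$ converges weakly to $\xi\cdot g$.

Any $v$ for which $v$ and $N\nabla v$ are uniformly bounded may be used as a test function in the limit, since $(1-\psi)v$ vanishes at the leaders and $\|\psi v\|_1\to0$. Let $\hat g(t)$ be the mean of $g$ over a cross-section, and let $\varphi$ be smooth. Testing with $\eps\varphi(t)y_i$ gives $(A\hat g)_i=0$ for $i\geq2$, so $\hat g=u'\lambda$. Testing with $\varphi(t)$ then gives $\cA(\zeta)u=\varrho f$. This proves convergence.

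Put $\Gamma=\sqrt{j_0^2+4\sigma_0}$ and $k_\pm=(-j_0\pm\Gamma)/(2\sigma_0)$. As $|\zeta|\to\infty$ with $\re\zeta$ bounded, the Liouville--Green approximation \cite[Chapter 6]{O} gives solutions of (\ref{eq:string}), analytic in $\zeta$, with
\[
u_\pm=\varrho^{-\frac12\pm\frac{j_0}{2\Gamma}}\,e^{\zeta k_\pm t}\,\big(1+O(|\zeta|^{-1})\big),\qquad u_\pm'=\zeta k_\pm u_\pm\big(1+O(|\zeta|^{-1})\big).
\]
The conditions $u'(0)=u'(1)=0$ become
\[
e^{\zeta\Gamma/\sigma_0}\,\big(\varrho(1)/\varrho(0)\big)^{j_0/\Gamma}=1+O(|\zeta|^{-1}).
\]
By Rouch\'e's theorem, the string has eigenvalues whose real parts tend to $(d-1)\sigma_0|j_0|\Gamma^{-2}\log2>0$. This contradicts Proposition \ref{prop:persist}. \QED

\section{Asymmetric Velocity Weights}\label{chap:velocity}

We now let $d\geq2$, with $p$ symmetric and $q$ an arbitrary asymmetric weight. Put $b(\xi)=q(\xi)-q(-\xi)$.

Take adjacent vectors $e,\eta$ and coprime positive integers $\alpha,\beta$, and put $w=\alpha e+\beta\eta$ and $W_0=\alpha+\beta$. To the point $ie+k\eta$ assign the coordinate $s=(i+k)/W_0$ and the \emph{level} $\ell=\beta i-\alpha k$. Each level is one orbit of $w$. Let $T_W$ consist of the levels $0,\dots,W-1$. Any $W$ consecutive levels form a translate of $T_W$. The set $T_{W_0}$ has exactly one point for each value of $i+k$, and it is a staircase with steps $e$ and $\eta$. For $W\geq W_0$, $T_W$ is a union of overlapping staircases, so it is a strip. With $h$ as in (\ref{eq:h}), and with sums taken over one period, define
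\[
\sigma_W=\sum_{\rm edges}p\,(\nabla h)^2,\qquad
j_W=\sum_{\rm edges}b\,\nabla h,\qquad
\varrho_W=\sum_x\mu_x,\qquad \kappa_W=\sigma_W\varrho_W .
\]

\begin{lem}\label{lem:three}
There are $e,\eta,w$ and $W\geq W_0$ such that the three points $(j,\kappa)$ belonging to the widths $W$, $W+1$, $W+2$ are not collinear.
\end{lem}

\Proof The function $h$ minimizes the energy per period subject to $h(x+w)=h(x)+1$, so $\sigma_W$ is nondecreasing in $W$. Thus $\kappa_W$ increases strictly to infinity. By Cauchy--Schwarz, $|j_W|\leq C\sqrt{\kappa_W}$. If all consecutive triples are collinear, all the points lie on one line, and this bound forces $j_W$ to be constant. It therefore suffices to assume $j_{W_0+1}=j_{W_0}$ for all $e,\eta,w$ and to deduce that $b=0$.

Let $a\geq1$ be an integer, and let $\alpha/\beta=a+\theta$ with $0<\theta<1$. By Lemma \ref{lem:adjacent}, an edge to a higher row lowers the level by $\alpha$ if it is $\eta$, by $W_0$ if it is $\eta-e$, and by more than $W_0$ otherwise. So $T_{W_0}$ is a chain of rows, with the last point of each row joined to the first point of the next by a single edge $\eta$. A fraction $1-\theta$ of the rows have $a$ steps, and the rest have $a+1$.

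Regard $p$ as a conductance and send a unit current along the strip. The voltage is then $h/\sigma$. Hence $j=B/R$, where $R$ is the voltage difference and $B$ is the sum of $b\,\nabla(\text{voltage})$, both over one period. Let $R_a$ and $B_a$ be the contributions of a row of $a$ steps together with the edge $\eta$ that follows it. Then
\begin{equation}\label{eq:jW0}
j_{W_0}=\frac{(1-\theta)B_a+\theta B_{a+1}}{(1-\theta)R_a+\theta R_{a+1}} .
\end{equation}

Passing to $T_{W_0+1}$ adds one point per period. It extends the row that ends at level $\alpha$, which has $a$ steps. Its neighbors lie in that row and in the next one, which starts at level $0$ and has $a+1$ steps. These two rows remain attached to the rest by single edges. So $B$ and $R$ change by amounts $B'$ and $R'$ that depend on $a$ but not on $\theta$. The new point has neighbors in both rows, and these are at different voltages. By Thomson's principle, $R'<0$. The equation $j_{W_0+1}=j_{W_0}$ now says that (\ref{eq:jW0}) equals $B'/R'$ for every rational $\theta\in(0,1)$. Hence $B_a/R_a=B_{a+1}/R_{a+1}$, and there is a number $j_*$ with $B_a=j_*R_a$ for all $a\geq1$.

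If $2e\notin S$, this reads
\[
a\,\frac{b(e)-j_*}{p(e)}+\frac{b(\eta)-j_*}{p(\eta)}=0\qquad(a\geq1),
\]
so $b(e)=b(\eta)$. If $2e\in S$, then $2\eta\notin S$, and we exchange the roles of $e$ and $\eta$. Thus $b$ takes equal values at any two adjacent vectors. Going from $e$ to $-e$ through adjacent vectors gives $b(e)=b(-e)=-b(e)$. So $b$ vanishes on primitive vectors, $j_*=B_1/R_1=0$, and every $B_a$ is zero. Finally, if $ae\in S$ and $b(ie)=0$ for $1\leq i<a$, then $B_a$ is $b(ae)$ times the positive voltage difference across the row. By induction, $b=0$. \QED

We fix these three widths and build a convex flock out of them. On $J=[0,T]$, with $T$ large, start from
\[
f_-(t)=t,\qquad f_+(t)=t+W+\tfrac12+t/T .
\]
Bend these functions slightly, so that $f_-$ is strictly convex and $f_+$ strictly concave. Then replace each by its piecewise linear interpolation through the points where it is an integer. These break points can be moved a little, independently of each other, while $f_-$ stays convex, $f_+$ stays concave, and $f_+-f_-$ stays increasing. Let
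\[
\Omega_N=\{x\in\Z^d\cap\Pi:\;s/N\in J,\;\;f_-(s/N)\leq\ell\leq f_+(s/N)\}.
\]
This set is convex. We take the break points to be distinct. They cut $J$ into \emph{layers}, and over each layer $\Omega_N$ is a piece of a strip. At a junction the narrower strip continues inside the wider one. So, for large $N$, any two agents $x,y$ are joined by a path of length $O(1+|s(x)-s(y)|)$.

The point where $f_+-f_-=W+1$ divides $J$ into two \emph{zones}. In one zone the widths $W$ and $W+1$ alternate, and in the other $W+1$ and $W+2$. Each zone has as many layers as we wish if $T$ is large. We number the zones $1$ and $2$ from left to right. Replacing $\Omega_N$ by $-\Omega_N$ reverses their order and leaves the constants of each width unchanged, so either order is available.

For each width let $Y^-<0<Y^+$ be the roots of
\begin{equation}\label{eq:roots}
Y^2+jY-\kappa=0 .
\end{equation}
The \emph{travel time} $\tau$ of a layer is its length times $(Y^+-Y^-)/\sigma$. We choose the break points generically, so that the travel times of all layers other than the first and the last are linearly independent over $\mathbb Q$.

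\begin{lem}\label{lem:limit}
Suppose that each $\Omega_N$ has at most $m$ leaders and that, along a sequence of values of $N$, their coordinates $s/N$ converge. Then, with $\cV=N$, the flocks converge to the string that is pinned at the limit points and has coefficients $\sigma_{W'},\varrho_{W'},j_{W'}$ on each layer of width $W'$.
\end{lem}

\Proof Let $u_N$ be as in Definition \ref{defn:converge}. By Cauchy--Schwarz,
\[
|u_N(x)-u_N(y)|^2\leq C(1+|s(x)-s(y)|)/N .
\]
So a subsequence converges uniformly to $u(s/N)$ for some $u\in\mathcal H$. In a given layer, and for each class of edges modulo $w$, regard $N\nabla u_N$ as a step function of $t=s/N$. We may assume that these functions converge weakly in $L^2$, to a periodic edge function $g(t)$. Its sum around a closed path is $0$, and its sum along a path from $x$ to $x+w$ is $u'(t)$. Thus $g=u'\nabla h+\nabla\psi_t$ with $\psi_t$ periodic.

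Test the equation with $N^{-1}\varphi(s/N)\chi$, where $\chi$ is periodic and $\varphi$ is smooth and supported inside the layer, away from the pinned points. The limit is $\sum p\,g\,\overline{\nabla\chi}=0$ for almost every $t$. Since $\cL h=0$, this makes $\psi_t$ constant, and $g=u'\nabla h$.

Now test with $\varphi(s/N)$, where $\varphi$ is smooth on $J$ and vanishes near the pinned points. The boundedly many edges at junctions and ends contribute $O(N^{-1/2})$. Over one period,
\[
\sum_{\rm edges} p\,\nabla h\,\nabla s=\sigma,\qquad \sum_x\sum_{y\sim x}q(y-x)(h(y)-h(x))=j .
\]
So the limit is $\cA(\zeta)(u,\varphi)=\int\varrho f\bar\varphi$. Such $\varphi$ are dense in $\mathcal H$. \QED

It remains to show that this string is unstable wherever it is pinned. The pinned points cut it into independent \emph{pieces}. By (\ref{eq:string}), the quantity $Y=\sigma u'/(\zeta u)$ is continuous along a piece, as a point of the Riemann sphere, and satisfies
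\[
Y'=-(\zeta/\sigma)(Y^2+jY-\kappa).
\]
Let $g_{W'}(z)$ be the M\"obius map that multiplies $(Y-Y^+)/(Y-Y^-)$ by $e^{-z}$, where $Y^\pm$ belong to the width $W'$. Crossing a layer of that width applies $g_{W'}(\zeta\tau)$. A number $\zeta\neq0$ is an eigenvalue of the piece exactly when the composition of these maps takes the left end value $\Yi$ to the right end value $\Yo$. An end value is $\infty$ at a pinned point and $0$ at a free end.

Number the layers of a piece $0,\dots,k+1$. The two outer ones may have been shortened by the pinning, and we have no control over their travel times. Represent $g_{W'}(z)$ by the matrix with eigenvalue $1$ on $(Y^+,1)$ and eigenvalue $e^{-z}$ on $(Y^-,1)$. Represent the end values by vectors $v_{\rm in}$ and $v_{\rm out}$, and write $g^{(i)}$ for the matrix of layer $i$. The eigenvalue equation is $F(\zeta)=0$, where
\begin{gather*}
F(\zeta)=\Phi(\zeta\tau_0,\dots,\zeta\tau_{k+1}),\\
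\Phi(z)=\det\big(g^{(k+1)}(z_{k+1})\cdots g^{(0)}(z_0)\,v_{\rm in},\;v_{\rm out}\big).
\end{gather*}
The function $\Phi$ is affine in each $e^{-z_i}$. Its constant term and its coefficient of $\prod e^{-z_i}$ are nonzero, because no $Y^+$ equals any $Y^-$ and neither is $0$ or $\infty$. So $F$ is an exponential sum with at least two different exponents. By Hadamard's theorem, \emph{$F$ always has a zero}.

For imaginary $z$ the maps $g_{W'}(z)$ are rotations about $Y^\pm$. Let $G$ be the group generated by the rotations of the two widths of a zone, and let $G'$ be its commutator subgroup. The two intervals $[Y^-,Y^+]$ are different and both contain $0$. There are three possibilities.
\begin{enumerate}
\item The endpoints interlace. The two axes of rotation meet in hyperbolic space, so $G'=G$ is conjugate to $SO(3)$. It is transitive on the sphere.
\item The intervals share an endpoint. Moving it to infinity turns $G$ into the group of rigid motions of the plane, and $G'$ into the translations. The complement of the shared endpoint is an orbit of $G'$.
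\item One interval lies in the interior of the other. Then both pairs $Y^\pm$ are inverse with respect to one circle, which is symmetric about the real axis and bounds an open disc $D$ of the sphere containing both points $Y^+$. Here $G'=G$ is the group of conformal automorphisms of $D$. Its orbits are $D$, the circle, and the exterior.
\end{enumerate}
To check the third case, use the coordinate $X=(Y-Y^+)/(Y-Y^-)$ of one width. The roots of the other width have coordinates $X^\pm$ of the same sign, with $|X^+|<|X^-|$, and $D=\{|X|^2<X^+X^-\}$.

We say that the end values of a piece are \emph{linked by zone $i$} if they lie in the same open orbit of $G_i'$. They are \emph{linked by both zones} if the orbits $G_1'\Yi$ and $G_2'\Yo$ meet and one of them is open.

\begin{lem}\label{lem:linked}
There is $m_0$, depending only on the constants of the three widths, with the following property. If the end values of a piece are linked, and the piece has $3m_0$ consecutive inner layers in each zone used, then $F$ has a zero with positive real part.
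\end{lem}

\Proof Call an alternating product of the rotations of a zone a \emph{balanced word} if the angles of each width add up to zero. Balanced words represent exactly the elements of $G'$, and those of a given length form a real vector space. Suppose $Y$ has an open orbit. By Sard's theorem, for some length the map sending a balanced word to its value at $Y$ is a submersion at some word. Appending a fixed balanced word, we can make the value there any point of the orbit. So there is a balanced word, or one for each zone, that takes $\Yi$ to $\Yo$ and at which the image of $\Yi$ depends submersively on the angles. Only finitely many pairs of end values occur. Let $m_0$ exceed the lengths of all the words needed.

Let $\mathfrak h$ be the smallest rational subspace of $\R^{k+2}$ that contains $\tau$. By Kronecker's theorem, for each $\phi\in\mathfrak h$ the function
\[
F_\phi(\zeta)=\Phi(\zeta\tau+\mathrm i\phi)
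\]
is a locally uniform limit of vertical translates of $F$. It is not identically zero. By Hurwitz's theorem, it suffices to find a zero of some $F_\phi$ in the open right half-plane. Since $\tau_1,\dots,\tau_k$ are rationally independent, $\mathfrak h$ projects onto the inner coordinates. Choosing a linear section, we get vectors $r_i\in\R^2$ such that $\phi\in\mathfrak h$ whenever
\begin{equation}\label{eq:outer}
(\phi_0,\phi_{k+1})=\sum_{i=1}^k\phi_i\,r_i .
\end{equation}

We now realize our words with both outer angles equal to zero. In each zone used, split the $3m_0$ layers into three blocks of $m_0$. Call $r_i-r_{i+2}$ a \emph{difference} of a block if $i$ and $i+2$ both lie in it. Choose a maximal linearly independent family of differences with at most one from each block. It has at most two members, so one block is unused, and all differences of that block lie in the span of the family.

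Put the word in the unused block. Since the word is balanced, its contribution to (\ref{eq:outer}) is a combination of the differences of that block. We cancel this contribution by putting angles of the form $(\vartheta,0,-\vartheta)$ on the triples $(i,i+1,i+2)$ that belong to the family. Such a triple acts as the identity, because layers $i$ and $i+2$ have the same width. All other angles are zero.

This gives a linear map from balanced words to vectors $\phi\in\mathfrak h$, for which the layers at $\zeta=0$ act exactly as the word does. Consequently $F_\phi(0)$ vanishes at the chosen word, and it is a submersion there into $\mathbb C$. By the implicit function theorem, for every small $\zeta>0$ a nearby word has $F_\phi(\zeta)=0$. \QED

\begin{theo}\label{theo:velocity}
Let $d\geq2$, let $p$ be symmetric and $q$ asymmetric, and let $m\geq1$. There is a sequence of convex flocks $\Omega_N$, with sizes tending to infinity, that for all large $N$ have an unstable eigenvalue for every choice of at most $m$ leaders.
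\end{theo}

\Proof Take $T$ so large that, for any $m$ pinned points and each zone, some piece has $3m_0$ consecutive inner layers in that zone. If the theorem failed, we could pass to a sequence of counterexamples in which the leaders' coordinates converge. By Lemma \ref{lem:limit} and Proposition \ref{prop:persist}, it thus suffices to find an unstable piece for every choice of at most $m$ pinned points.

If a zone is of the first or second kind above, then $0$ and $\infty$ lie in one open orbit, and Lemma \ref{lem:linked} applies. Suppose then that both zones are of the third kind, with discs $D_1$ and $D_2$. The roots of (\ref{eq:roots}) are inverse with respect to the circle $c_2|Y|^2+2c_1\re Y+c_0=0$ exactly when $c_2\kappa+c_1j=c_0$. By Lemma \ref{lem:three}, the two circles are therefore different. In the coordinate $X$ of the middle width, both discs are centered at $0$. We order the zones so that
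\[
\overline{D_2}\subset D_1 .
\]

For $\re\zeta\leq0$, the layers of zone $1$ map the complement of $D_1$ into itself, and those of zone $2$ map the complement of $\overline{D_2}$ into itself. Call the left end of a piece \emph{active} if it lies in zone $1$ and $\Yi\notin D_1$, or in zone $2$ and $\Yi\notin\overline{D_2}$. Call the right end active if it lies in zone $1$ and $\Yo\in D_1$, or in zone $2$ and $\Yo\in\overline{D_2}$. An end at the dividing point counts as lying in the zone of its piece. If both ends are active, then $\Yi$ cannot be carried to $\Yo$ when $\re\zeta\leq0$. Since $F$ has a zero, such a piece is unstable.

Let $I_1$ and $I_2$ be pieces with $3m_0$ consecutive inner layers in zones $1$ and $2$ respectively.

Suppose $I_1=I_2$. The disc $D_1$ meets every orbit of $G_2'$, and the exterior of $D_2$ meets every orbit of $G_1'$. So the end values are linked by both zones if $\Yi\in D_1$ or $\Yo\notin\overline{D_2}$. In the remaining case both ends are active.

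Suppose $I_1\neq I_2$. The right end of $I_1$ and the left end of $I_2$ are pinned, so both have value $\infty$. At least one of them is active. Indeed, the first is active if $\infty\in\overline{D_2}$, and the second is active if $\infty\notin D_1$. If $\infty\in D_1\setminus\overline{D_2}$, use whichever of the two pieces lies within a single zone.

If the right end of $I_1$ is active, then $\Yo\in D_1$. Either $\Yi\in D_1$, and the end values are linked by zone $1$, or both ends are active. If the left end of $I_2$ is active, then $\Yi\notin\overline{D_2}$. Either $\Yo\notin\overline{D_2}$, and the end values are linked by zone $2$, or both ends are active. In every case some piece is unstable. \QED

\section{Impulse Stability}\label{chap:impulse}

We use the notion of \cite{VT}, with the maximum over all agents in place of the last agent.

\begin{defn}\label{defn:impulse}
A sequence of flocks with leaders, of sizes $n\to\infty$, is impulse stable if all but finitely many of them are asymptotically stable and $\limsup Z^{1/n}\leq1$.
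\end{defn}

The definition in \cite{VT} also asks for subexponential velocities and accelerations. Adding this requirement changes nothing below, since the energy in Theorem \ref{theo:sym} bounds both by $C\sqrt n$.

\begin{theo}\label{theo:main}
Let $d\geq2$ and $m\geq1$. For a rule as in Section \ref{chap:intro}, with either boundary convention, the following are equivalent.\\
{\bf i)} The rule is symmetric.\\
{\bf ii)} Every sequence of flocks with $n\to\infty$ is impulse stable, for every choice of leaders.\\
{\bf iii)} Every sequence of convex flocks with $n\to\infty$ is impulse stable, for some choice of at most $m$ leaders in each flock.
\end{theo}

\Proof Theorem \ref{theo:sym} shows that i) implies ii), and clearly ii) implies iii). If $p$ is asymmetric, iii) fails by Theorem \ref{theo:position}. If $p$ is symmetric and $q$ is not, iii) fails by Theorem \ref{theo:velocity}. \QED

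When $S=\{\pm e_1,\dots,\pm e_d\}$, a weight is symmetric exactly when its first moment vanishes. Theorems \ref{theo:cone} and \ref{theo:pyramid} then give the following.

\begin{cory}
For every asymmetric nearest neighbor rule in dimension $d\geq2$ there are a convex body $K$ and convex flocks $\Omega_N$, within bounded Hausdorff distance of $NK$, with the following property. For every $m$ there is $c>0$ such that, for all large $N$ and every choice of at most $m$ leaders, either $Z\geq e^{cN}$ or there is an unstable eigenvalue.
\end{cory}

For rules of longer range, our counterexamples in general have bounded width. This is not always essential. Let $d=2$, $S\subset\{-1,0,1\}^2$ and $\bar p=0$. On a horizontal strip of $W$ rows $\pi$ is uniform, and the drift is $(p(e_1)-p(-e_1))/W$. The same holds for vertical strips with $e_2$. If both drifts vanish, then $\bar p=0$ forces $p$ to be symmetric. So for asymmetric $p$ of this kind, Proposition \ref{prop:drift} gives exponential transients on long rectangles of every fixed width.

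We have not decided whether every asymmetric rule fails on the dilates of a single convex body. The open cases are asymmetric $p$ with $\bar p=0$, and symmetric $p$ with asymmetric $q$ and $\bar q=0$. Also, the proofs of Theorems \ref{theo:pyramid} and \ref{theo:velocity} use compactness, and they give no estimate of the size at which instability begins.

\begin{thebibliography}{99}

\bibitem{A} G. Allaire, Homogenization and two-scale convergence, SIAM J. Math. Anal. 23 (1992), 1482--1518.

\bibitem{AH} C. E. Avellar, J. K. Hale, On the zeros of exponential polynomials, J. Math. Anal. Appl. 73 (1980), 434--452.

\bibitem{BV} P. E. Baldivieso, J. J. P. Veerman, Stability conditions for coupled autonomous vehicles formations, arXiv:1902.06873.

\bibitem{BMH} P. Barooah, P. G. Mehta, J. P. Hespanha, Mistuning-based control design to improve closed-loop stability of vehicular platoons, arXiv:0812.1030.

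\bibitem{CV} C. E. Cantos, J. J. P. Veerman, Transients in the synchronization of oscillator arrays, arXiv:1308.4919.

\bibitem{HB} H. Hao, P. Barooah, On achieving size-independent stability margin of vehicular lattice formations with distributed control, arXiv:1108.1844.

\bibitem{HBM} H. Hao, P. Barooah, P. G. Mehta, Stability margin scaling laws for distributed formation control as a function of network structure, arXiv:1005.0351.

\bibitem{HCCV} J. Herbrych, A. G. Chazirakis, N. Christakis, J. J. P. Veerman, Dynamics of locally coupled agents with next nearest neighbor interaction, arXiv:1506.07381.

\bibitem{HKA} I. Herman, S. Knorn, A. Ahl\'en, Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling, arXiv:1604.00868.

\bibitem{HMHS} I. Herman, D. Martinec, Z. Hur\'ak, M. \v Sebek, Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon, IEEE Trans. Automat. Control 60 (2015).

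\bibitem{MHS} D. Martinec, I. Herman, M. \v Sebek, On the necessity of symmetric positional coupling for string stability, arXiv:1603.06970.

\bibitem{O} F. W. J. Olver, Asymptotics and Special Functions, Academic Press, 1974.

\bibitem{TVS} F. M. Tangerman, J. J. P. Veerman, B. D. Sto\v si\'c, Asymmetric decentralized flocks, IEEE Trans. Automat. Control 57 (2012), 2844--2853.

\bibitem{V} J. J. P. Veerman, Symmetry and stability of homogeneous flocks (a position paper), arXiv:1810.12107.

\bibitem{VST} J. J. P. Veerman, B. D. Sto\v si\'c, F. M. Tangerman, Automated traffic and the finite size resonance, J. Stat. Phys. 137 (2009), 189--203.

\bibitem{VT} J. J. P. Veerman, F. M. Tangerman, Impulse stability of large flocks: an example, arXiv:1002.0782.

\bibitem{ZYF} K. Zhang, Z. Yang, C. Fang, Universal non-Hermitian skin effect in two and higher dimensions, Nature Communications 13 (2022), 2496.

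\end{thebibliography}

\end{document}
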